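\documentclass[10pt]{article}
\usepackage[letterpaper, total={6.5in, 9in}]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\title{A sharp threshold for continuous control with state value functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In MDPs with Gaussian control noise and quadratic control cost, the stochastic and deterministic formulations share a state value function. It has been proposed that learning algorithms should approximate this function alone. We determine when that suffices for efficient, globally optimal control. Suppose the optimal state value function is linear in given features, and the choice of one control can change its next value by at most $\Delta$. Let $R$ be the control cost matrix and $\Sigma$ the noise covariance. If $R \succeq \Delta\Sigma^{-1}/\sqrt{2\pi e}$, an actor-critic method with access to a simulator attains near-optimal cost in polynomial time, for arbitrary nonlinear dynamics and any control dimension. If $1/\sqrt{2\pi e}$ is replaced by any smaller constant, no polynomial-time method exists unless NP $=$ RP, even for a scalar control. The positive result tolerates small approximation errors and needs no action gap, no coverage assumption and no representation of suboptimal policies.
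\end{abstract}

\section{Introduction}

Todorov \cite{todorov2025} showed that stochastic and deterministic policy gradients agree in MDPs with Gaussian control noise and quadratic control cost. The two formulations have different state-control value functions, but their state value functions differ only by a constant. He therefore proposed model-based algorithms which approximate the state value function and obtain everything else from a simulator. This raises a basic question: if the approximator can represent the optimal state value function, can an optimal controller be found efficiently? For general MDPs it cannot, even when the approximator is linear and exact \cite{weisz2022,kane2022}.

Here we answer the question for Quadratic-Gaussian MDPs. Let $\Delta$ be the largest difference in optimal value between two successors of the same state. We give an algorithm which runs in polynomial time whenever the control cost matrix $R$ and noise covariance $\Sigma$ satisfy:
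\begin{equation}\label{threshold}
R \succeq \alpha_* \thinspace \Delta \thinspace \Sigma^{-1}, \quad \textrm{where} \thickspace \alpha_* \equiv \frac{1}{\sqrt{2\pi e}} \approx 0.242
\end{equation}
We then show that the problem is NP-hard, under randomized reductions, for every smaller constant. Both results come from the Gaussian convolution which distinguishes the two state-control value functions in \cite{todorov2025}. Under (\ref{threshold}) the convolution makes the choice of control a convex problem, in which a small error in the critic causes a much smaller loss in performance. This stops errors from growing over the horizon. Below the threshold the convolution can leave two shallow minima, and these are enough to encode Boolean satisfiability.

\section{Background: State value approximation in Quadratic-Gaussian MDPs}

Consider an episodic MDP with horizon $H$ and initial state $x_0$. The state $x$ includes the time $t \in \{0,\dots,H\}$. For $t<H$, a control $\eta \in \mathbb{R}^{n_u}$ produces the next state and step cost:
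\begin{equation}
x' = f(x,\eta+\xi), \quad \xi \sim \mathcal{N}(0,\Sigma), \qquad \ell(x,\eta) = q(x) + \eta^T r(x) + \eta^T R \eta
\end{equation}
At time $H$ the cost is $q(x)$. The functions $f,q,r$ need only be measurable. In the stochastic formulation (S) of \cite{todorov2025} the noise belongs to the policy and the cost is charged at $u = \eta+\xi$. In the deterministic formulation (D) it is charged at $\eta$. Expected step costs differ by the constant $\textrm{tr}(R\Sigma)$, so we use (D) throughout. We choose control coordinates in which $\Sigma = I$, and write $\gamma$ and $\Phi$ for the scalar standard normal density and distribution function. Note that $\alpha_* = \gamma(1)$.

The symbols $v$ and $Q$ will always denote the \emph{optimal} value functions. They satisfy $v=q$ at time $H$, and at earlier times:
\begin{equation}\label{bellman}
v(x) = \min_\eta Q(x,\eta), \qquad Q(x,\eta) \equiv \ell(x,\eta) + \E_\xi \left[ v(f(x,\eta+\xi)) \right]
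\end{equation}
For bounded $v$ the function $Q$ is smooth in $\eta$ regardless of $f$, with gradient:
\begin{equation}\label{grad}
\nabla Q(x,\eta) = r(x) + 2R\eta + \E_\xi \left[ \xi \thinspace v(f(x,\eta+\xi)) \right]
\end{equation}
The quantity in the last expectation is the estimator $K_S$ of \cite{todorov2025}. Define the advantage $A(x,\eta) \equiv Q(x,\eta)-v(x) \geq 0$. For any rule that chooses bounded controls, possibly randomized and history-dependent, telescoping (\ref{bellman}) gives:
\begin{equation}\label{telescope}
\E \left[ \textrm{total cost from } x \right] - v(x) = \E \left[ \sum\nolimits_t A(x_t,\eta_t) \right]
\end{equation}

\noindent We are given features $\phi(x) \in \mathbb{R}^d$. They have \emph{error} $\zeta \leq 1$ if there are unknown weights $w_t$ such that, for every state $x$ at time $t$:
\begin{equation}
\left| v(x) - \phi(x)^T w_t \right| \leq \zeta
\end{equation}
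Nothing is assumed about the values of other policies. The scale of the problem is described by a known $B \geq 1$:
\begin{equation}\label{bounds}
|\phi| \leq 1, \qquad |w_t|, \thinspace |q|, \thinspace |r| \leq B, \qquad B^{-1} I \preceq R \preceq B I
\end{equation}
where $|\cdot|$ is the Euclidean norm. In particular $|v| \leq 2B$.

A \emph{controller} is a randomized algorithm which knows $H,R,B$ and chooses the controls during one episode. Its expected cost is denoted $J$. Between steps it may call a simulator at any state it has encountered, either in the episode or in earlier calls. The simulator evaluates $\phi,q,r$ at that state. It also returns $f(x,u)$ for a chosen $u$, or a sample of $(\xi, f(x,\eta+\xi))$ for a chosen $\eta$. Running time is summed over the episode, and each simulator call counts as one operation.

Finally, define the one-step oscillation of the value function:
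\begin{equation}
\Delta \equiv \sup_{x,u,u'} \left| v(f(x,u)) - v(f(x,u')) \right|
\end{equation}
Let $\mathcal{M}(\alpha)$ be the family of problems as above with $\zeta = 0$, $\Delta \leq 1$ and $R \succeq \alpha I$. In arbitrary units of cost and control, the last two conditions amount to $R \succeq \alpha \Delta \Sigma^{-1}$. We want to know for which $\alpha$ a controller can guarantee $J \leq v(x_0) + \epsilon$ on $\mathcal{M}(\alpha)$, in time polynomial in $d,H,n_u,B,1/\epsilon$.

\subsection{Background notes}

The main obstacle in linear value approximation is extrapolation. Fitting the weights at some states and predicting at others can multiply errors by about $\sqrt{d}$, and dynamic programming repeats this $H$ times. Lower bounds show that in general no algorithm avoids the resulting exponential cost \cite{weisz2021a,weisz2022}.

Condition (\ref{threshold}) restricts only a single step, and it does not make the problem easy in the absence of features. To see this, take any $\alpha>0$, and let $n_u=1$, $R=\alpha$, $r=0$ and $\theta = \frac{1}{4}\min(1,\frac{1}{16\alpha})$. Let the state record the signs $y_t$ of the noisy controls applied so far. The only state cost is the final cost $-\frac{1}{2}\max(c^Ty - \theta H, 0)$, where $c \in \{\pm 1\}^H$ is hidden. By backward induction $v$ is $\frac{1}{2}$-Lipschitz in the partial sum of the $c_ty_t$, so $\Delta \leq 1$. The controls $\eta_t = 4\theta c_t$ give $\E[c^Ty] \geq 2\theta H$, and therefore $v(x_0) \leq 16\alpha\theta^2H - \theta H/2 \leq -\theta H/4$. But for uniformly random $c$, Hoeffding's inequality shows that a controller making $N$ simulator calls meets a non-zero state cost with probability at most $(N+1)\exp(-\theta^2H/2)$. Thus exponentially many calls are needed.

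\section{Polynomial time at and above the threshold}

We will fit the critic to complete rollouts of the current controller. By (\ref{telescope}), such rollouts overestimate $v$ by a sum of advantages. Suppose a critic error $\delta$ causes advantages of order $\delta^p$ with $p>1$. After extrapolation the new critic error is of order $\sqrt{d}H\delta^p$, and this is smaller than $\delta$ once $\delta$ is polynomially small. The property we need is that for some $p \in (1,2]$ and $\Lambda$:
\begin{equation}\label{growth}
A(x,\eta) \leq \Lambda \left| \nabla Q(x,\eta) \right|^p \quad \textrm{whenever} \thickspace \left| \nabla Q(x,\eta) \right| \leq 1
\end{equation}
We first derive it from (\ref{threshold}), and then build the algorithm on it.

\subsection{Convexity from Gaussian control noise}

\begin{lemma}\label{convex}
Let $\Delta \leq 1$ and $R \succeq \alpha I$. If $\alpha \geq \alpha_*$, then $Q(x,\cdot)$ is convex and (\ref{growth}) holds with $p=4/3$ and $\Lambda = 19$. If $\alpha > \alpha_*$, it also holds with $p=2$ and $\Lambda = 1/(2\alpha-2\alpha_*)$.
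\end{lemma}

\noindent \textbf{Proof.} Fix $x$, $\eta$ and a unit vector $a$, and integrate out the noise orthogonal to $a$. Up to an additive constant, the expectation in (\ref{bellman}) at the control $\eta+\tau a$ becomes:
\begin{equation}
F(\tau) = \int g(y) \thinspace \gamma(y-\tau) \thinspace dy, \quad \textrm{where} \thickspace 0 \leq g \leq 1
\end{equation}
For $\tau>0$ we have $F'(0) - F'(\tau) = \int g(y) k'(y) dy$, where:
\begin{equation}
k(y) \equiv \gamma(y-\tau) - \gamma(y) = \int_{y-\tau}^{y} z \thinspace \gamma(z) \thinspace dz
\end{equation}
The function $k(\tau/2+y)$ is a positive multiple of $\gamma(y)\sinh(\tau y/2)$. It is odd, vanishes at infinity, and is strictly log-concave for $y>0$. So $k$ is increasing on a single interval, over which it goes from $-\max k$ to $\max k$. Hence $F'(0)-F'(\tau) \leq 2\max k$.

The inequality $z \leq e^{z-1}$ gives:
\begin{equation}
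z \thinspace \gamma(z) \leq \alpha_* e^{-(z-1)^2/2} \leq \alpha_* \left( 1 - \tfrac{1}{3} \min\left((z-1)^2,1\right) \right)
\end{equation}
The integral of $\min((z-1)^2,1)$ over an interval of length $\tau$ is at least $\tau\min(\tau^2,4)/12$. Thus $\max k \leq \alpha_*\tau(1-\min(\tau^2,4)/36)$. Adding the quadratic cost and using $\alpha_*/18 > 1/75$, we obtain:
\begin{equation}\label{monotone}
a^T \left( \nabla Q(x,\eta+\tau a) - \nabla Q(x,\eta) \right) \geq 2(\alpha-\alpha_*)\tau + \tfrac{1}{75} \thinspace \tau \min(\tau^2,4)
\end{equation}
This proves convexity. Now consider a control at distance $\tau$ from the minimizer. There $|\nabla Q|$ is at least the right side of (\ref{monotone}), while $A \leq \tau|\nabla Q|$ by convexity. If $|\nabla Q| \leq 1$, the second term in (\ref{monotone}) gives $\tau \leq \max\left((75|\nabla Q|)^{1/3}, \frac{75}{4}|\nabla Q|\right) \leq 19|\nabla Q|^{1/3}$. If $\alpha>\alpha_*$, the first term gives $\tau \leq |\nabla Q|/(2\alpha-2\alpha_*)$. $\square$

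\subsection{Learning algorithm}

Assume (\ref{growth}), and increase $\Lambda$ if necessary so that $\Lambda \geq 11B^5$. Given a target critic accuracy $\delta \in (0,1]$, set:
\begin{equation}
\begin{aligned}
\rho &= \frac{\delta^2}{9B^2}, & m &= \left\lceil 2d\log_2\frac{2}{\rho} \right\rceil, & \kappa &= \frac{\delta}{9\sqrt{m}}, \\
\lambda &= \frac{\delta^2}{36B^3n_u}, \quad & N &= \left\lceil \frac{2\Lambda}{\lambda\delta^2} \right\rceil, \quad & N' &= \left\lceil \frac{8\Lambda^2H^2}{\kappa^2} \ln\frac{2H^2m^2}{\delta^p} \right\rceil
\end{aligned}
\end{equation}
For each $t=1,\dots,H$ the algorithm keeps a list of states $C_t$, initially empty, and weights $\hat{w}_t$, initially zero. The critic at time $t$ is $\hat{v}(x) \equiv \phi(x)^T\hat{w}_t$. A state $x$ at time $t$ is called \emph{covered} if:
\begin{equation}
\phi(x)^T S_t^{-1} \phi(x) \leq 1, \quad \textrm{where} \thickspace S_t \equiv \rho I + \sum\nolimits_{y \in C_t} \phi(y)\phi(y)^T
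\end{equation}
There are two procedures and one rule for interrupting them.

\begin{enumerate}
\item \textsc{Control}$(x)$. Starting from $\eta_0=0$, take $N$ stochastic gradient steps with independent noise samples:
\begin{equation}\label{sgd}
\eta_{i+1} = \eta_i - \lambda \left( r(x) + 2R\eta_i + \xi_i \thinspace \hat{v}(f(x,\eta_i+\xi_i)) \right)
\end{equation}
Select one of $\eta_0,\dots,\eta_{N-1}$ uniformly at random. Return it if its norm is at most $2B^2$, and return $0$ otherwise.

\item \textsc{Sweep}. For $t=H,\dots,1$ do the following. From each $x \in C_t$ simulate $N'$ independent rollouts to the end of the episode, choosing every control with \textsc{Control}. Let $Y(x)$ be their average cost. Then set $\hat{w}_t = S_t^{-1}\sum_{x \in C_t}\phi(x)Y(x)$.

\item Interruption. If (\ref{sgd}) is about to evaluate $\hat{v}$ at a state that is not covered, append that state to the list for its time step, abandon the computation in progress, and start a new \textsc{Sweep}.
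\end{enumerate}

\noindent At each state of the actual episode, the controller calls \textsc{Control} and applies the result. If the call is interrupted, the controller waits until a \textsc{Sweep} runs to completion and then repeats the call.

\subsection{Error analysis}

\begin{lemma}\label{actor}
Run \textsc{Control}$(x)$ without interruptions, with $\hat{v}$ replaced by any function $\tilde{v}$ such that $|\tilde{v}-v| \leq \delta$ on the successors of $x$. Then its output $\eta$ satisfies $\E[A(x,\eta)] \leq 3\Lambda\delta^p$.
\end{lemma}

\noindent \textbf{Proof.} We use the generic bound $|\E[\xi \thinspace g(\xi)]| \leq \sup|g|$. Together with (\ref{grad}, \ref{bounds}) it shows that $|\nabla Q| \leq 1$ implies $2|\eta|/B \leq 1+B+2B$, and so $|\eta| \leq 2B^2$. For all $|\eta| \leq 2B^2$ we have:
\begin{equation}\label{crude}
|\ell(x,\eta)| \leq 7B^5, \qquad A(x,\eta) \leq 7B^5+4B \leq \Lambda
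\end{equation}
Therefore, if $\eta_i$ is the selected iterate, the output has advantage at most $\Lambda|\nabla Q(x,\eta_i)|^p$. This follows from (\ref{growth}) when the gradient has norm at most $1$, and from (\ref{crude}) otherwise.

The Hessian of $Q$ has norm at most $2B + 2B\int|y^2-1|\gamma(y)dy \leq 4B$. Given $\eta_i$, the update direction in (\ref{sgd}) has mean $\nabla Q + b$ with $|b| \leq \delta$, and total variance at most $9B^2n_u$. Since $\lambda \leq 1/(4B)$:
\begin{equation}
\begin{aligned}
\E\left[ Q(x,\eta_{i+1}) \mid \eta_i \right] - Q(x,\eta_i) & \leq -\lambda \nabla Q^T(\nabla Q+b) + \tfrac{\lambda}{2}|\nabla Q+b|^2 + 18B^3n_u\lambda^2 \\
& \leq -\tfrac{\lambda}{2}|\nabla Q|^2 + \lambda\delta^2
\end{aligned}
\end{equation}
Sum over $i$ and use $A(x,0) \leq \Lambda$. The selected iterate then has $\E|\nabla Q|^2 \leq 2\Lambda/(\lambda N) + 2\delta^2 \leq 3\delta^2$. Jensen's inequality gives $\E|\nabla Q|^p \leq 3\delta^p$. $\square$

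\begin{theorem}\label{upper}
Let (\ref{growth}) hold with $\Lambda \geq 11B^5$, and let $\delta \in (0,1]$ be such that:
\begin{equation}\label{small}
\zeta \leq \kappa, \qquad 3\Lambda H\delta^p \leq \kappa
\end{equation}
Then the above controller uses a number of arithmetic operations and simulator calls polynomial in $d,H,n_u,\Lambda,1/\delta$, and achieves:
\begin{equation}
J - v(x_0) \leq 7\Lambda H m \thinspace \delta^p \leq \delta\sqrt{m}
\end{equation}
\end{theorem}

\noindent \textbf{Proof.} \emph{Running time.} Appending a state that is not covered at least doubles $\det S_t$. If $C_t$ has length $yd$, comparing the determinant with the trace gives $2^y \leq 1+y/\rho \leq 2^{1+y/2}/\rho$. So every list has length at most $m$. There are thus at most $Hm$ interruptions and at most $Hm$ sweeps. Each sweep calls \textsc{Control} at most $H^2mN'$ times, and the actual episode calls it at most $H(m+1)$ times.

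\emph{Removing the interruptions.} Define $\tilde{v}$ as $\hat{v}$ on covered states and as $v$ on all other states. The \emph{ideal} version of either procedure uses $\tilde{v}$ and is never interrupted. With the same random samples, the real and ideal versions agree until the real one is interrupted. In particular, a real run that completes has the same output as the ideal run. Say that the critic is \emph{accurate} at time $t$ if $|\tilde{v}-v| \leq \delta$ for all states at that time.

\emph{Extrapolation.} Suppose the residuals $\varepsilon(y) \equiv Y(y)-\phi(y)^Tw_t$ are at most $3\kappa$ in magnitude on $C_t$. We have $\hat{w}_t - w_t = S_t^{-1}z$, where $z \equiv \sum_{y \in C_t}\phi(y)\varepsilon(y) - \rho w_t$. Since $S_t$ dominates both $\sum\phi\phi^T$ and $\rho I$, we have $|S_t^{-1/2}z| \leq 3\kappa\sqrt{m}+B\sqrt{\rho}$. For every covered $x$, the Cauchy-Schwarz inequality now yields:
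\begin{equation}\label{extrap}
|\hat{v}(x)-v(x)| \leq 3\kappa\sqrt{m} + B\sqrt{\rho} + \zeta \leq \tfrac{7}{9}\delta
\end{equation}
So the critic is accurate at time $t$. This includes the initial critic, whose lists are empty.

\emph{One ideal sweep.} Condition on everything that happened before the sweep reaches time $t$, and suppose the critic is accurate at all later times. By Lemma \ref{actor} and (\ref{telescope}), a rollout from $x \in C_t$ has expected cost within $3\Lambda H\delta^p \leq \kappa$ of $v(x)$. By (\ref{crude}) the cost is at most $2\Lambda H$ in magnitude. Hoeffding's inequality then shows that $Y(x)$ is within $\kappa$ of its mean, except with probability $\delta^p/(Hm)^2$. Outside this event $|\varepsilon(x)| \leq 2\kappa+\zeta \leq 3\kappa$. By backward induction and a union bound over the listed states, the ideal sweep produces a critic that is accurate at all times, except with probability $\delta^p/(Hm)$. Hence all completed sweeps do so, except with probability $\delta^p$.

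\emph{The actual episode.} We bound the right side of (\ref{telescope}). Controls computed from an inaccurate critic contribute at most $\Lambda H\delta^p$, by (\ref{crude}). Every other applied control is the ideal output of a call that began with an accurate critic. Advantages are non-negative, so we can sum over all such calls, including those that were interrupted. There are at most $H(m+1)$ of them, and each has conditional expected advantage at most $3\Lambda\delta^p$. The total is at most $(3m+4)\Lambda H\delta^p \leq 7\Lambda Hm\delta^p$. The last inequality in the theorem follows from (\ref{small}). $\square$

\medskip
\noindent Since $p>1$ and $m$ is logarithmic in $1/\delta$, an inverse-polynomial $\delta$ satisfies both $3\Lambda H\delta^p \leq \kappa$ and $\delta\sqrt{m} \leq \epsilon$. Taking $p=4/3$ from Lemma \ref{convex} gives the first half of our result.

\begin{corollary}\label{easy}
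There is a controller which attains $J \leq v(x_0)+\epsilon$ on $\mathcal{M}(\alpha_*)$ in time polynomial in $d,H,n_u,B,1/\epsilon$. The guarantee persists when $\zeta$ is positive but below an inverse polynomial in these quantities.
\end{corollary}

\noindent Exact arithmetic is not needed. Rounding the features adds to $\zeta$, rounding the costs adds to $\varepsilon$, and rounding in (\ref{sgd}) perturbs the update direction. With polynomially many digits these errors are exponentially small, and they are absorbed by the slack in (\ref{extrap}). Strictly above the threshold we can use $p=2$ and $\delta$ of order $\zeta\sqrt{m}$, as long as (\ref{small}) holds. The loss in performance is then quadratic in the approximation error $\zeta$, up to logarithms.

\subsection{Application to small time steps and to hidden noise}

Theorem \ref{upper} uses only (\ref{growth}), which can also be verified in other ways. Consider a control-affine diffusion discretized with time step $h$. In the original control coordinates:
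\begin{equation}
f(x,u) = x + h\left(f_0(x)+f_1(x)u\right), \qquad \Sigma = \Sigma_0/h, \qquad R = hR_0
\end{equation}
After normalizing the noise, the cost matrix is $\Sigma_0^{1/2}R_0\Sigma_0^{1/2}$. Its smallest eigenvalue $\alpha_0$ does not depend on $h$. If $v$ is $L_v$-Lipschitz and $\|f_1\Sigma_0^{1/2}\| \leq L_f$, then $v(f(x,\cdot))$ has Lipschitz constant $\sqrt{h}L_vL_f$ in the normalized control. By Stein's lemma, the same number bounds the norm of the Hessian of its Gaussian convolution. So for $h \leq (\alpha_0/L_vL_f)^2$ the function $Q(x,\cdot)$ is $\alpha_0$-strongly convex, and (\ref{growth}) holds with $p=2$ and $\Lambda = 1/(2\alpha_0)$. Thus Theorem \ref{upper} applies at any positive noise level and control cost, once the time step is polynomially small.

The update (\ref{sgd}) reads the noise $\xi$, as is natural in (S). In (D) the noise is part of the dynamics and may be unobserved. In that case draw $\xi' \sim \mathcal{N}(0,I)$, sample a next state $x'$ under the control $\eta+\tau\xi'$, and use $\xi'\hat{v}(x')/\tau$ as the last term in (\ref{sgd}). By Stein's lemma its mean is the gradient of the convolved critic, averaged over the points $\eta+\tau\xi'$. With $\tau = \delta/(2B\sqrt{n_u})$ the bias in Lemma \ref{actor} is at most $2\delta$, and the variance bound grows by $\tau^{-2}$. After multiplying $\lambda$ by $\tau^2$, the lemma holds with $6$ in place of $3$. So Corollary \ref{easy} is valid in both formulations.

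\section{Construction of hard MDPs below the threshold}

Before the formal statement we describe the idea. Kane, Liu, Lovett and Mahajan \cite{kane2022} turned a Boolean formula into a game whose optimal value is a low-degree polynomial in the unknown satisfying assignment. The player repeatedly flips a variable in a violated clause, and is paid more for finishing sooner. Their game needs discrete choices which are free of charge and executed reliably. A noisy control with quadratic cost does not directly offer such choices.

When $\alpha<\alpha_*$, however, a penalty on small values of the noisy control creates two minima with equal cost. Close to the threshold they are barely separated, so choosing between them only slightly biases the sign of the noisy control. A majority vote over many steps turns this bias into a reliable choice. The main work is to show that the value function stays linear in few features \emph{during} the votes, where it is a complicated nonlinear function of the stakes. We show that it is analytic on a large enough disk, truncate its Taylor series, and cancel the remainder by a change in the dynamics that is too rare to be noticed.

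\begin{theorem}\label{lower}
For every $\alpha \in (0,\alpha_*)$ there is a constant $\epsilon>0$ with the following property. If a controller attains $J \leq v(x_0)+\epsilon$ on all problems in $\mathcal{M}(\alpha)$ with $n_u=1$, using a number of bit operations and simulator calls polynomial in $d,H,B$, then $\mathrm{NP} = \mathrm{RP}$.
\end{theorem}

\noindent \textbf{Proof.} The family $\mathcal{M}(\alpha)$ shrinks as $\alpha$ grows, so we can assume that $\alpha$ is rational. Fix a rational $s \in (\alpha/\alpha_*,1)$, and set $b=(1-s)/3$ and $\epsilon=b/4$. Suppose the controller runs in time $(dHB)^a$ for an integer $a \geq 1$, and let $k=9a+2$. Constants below may depend on $\alpha,s,k$.

Take a CNF formula with $n$ variables, at most three per clause, and exactly one satisfying assignment $c \in \{\pm 1\}^n$. By the theorem of Valiant and Vazirani \cite{valiant1986}, a randomized polynomial-time algorithm that finds $c$ with probability at least $1/2$ for all such formulas implies NP $=$ RP. We construct such an algorithm for large $n$.

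\medskip
\noindent \emph{Step 1: Two minima.} Define $W(\eta) \equiv \alpha\eta^2 + s\Pr(|\eta+\xi| \leq 1)$. This function is even and analytic, and:
\begin{equation}
W'(\eta) = 2\eta\left(\alpha - s\alpha_* g(\eta)\right), \quad \textrm{where} \thickspace g(\eta) \equiv e^{-\eta^2/2} \thinspace \frac{\sinh\eta}{\eta}
\end{equation}
For $\eta>0$ we have $(\ln g)' = -\eta+\coth\eta-1/\eta < -2\eta/3$, so $g$ decreases from $1$ to $0$ with non-zero derivative. Since $\alpha<s\alpha_*$, the function $W$ has exactly two minimizers $\pm\bar{\eta}$, with $\bar{\eta}>0$ and $W''(\bar{\eta})>0$. Let $W_0 \in (0,1)$ be the minimum, and let $\beta \equiv \Phi(-\bar{\eta}) < 1/2$. For $z \geq 0$ define:
\begin{equation}
M(z) \equiv \min_\eta \left[ W(\eta)-W_0+z\thinspace\Phi(-\eta) \right]
\end{equation}
Then $0 \leq M(z) \leq \beta z$. For $z>0$ every minimizer is non-negative, and so tends to $\bar{\eta}$ as $z \rightarrow 0$. By the analytic implicit function theorem, $M$ agrees on some interval $[0,z_0]$ with a function that is analytic on the complex disk $|z| \leq z_0$. For some constant $C$ this extension satisfies:
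\begin{equation}\label{Mtaylor}
|M(z)-\beta z| \leq C|z|^2
\end{equation}

\noindent \emph{Step 2: The MDP.} Let $T=n^k$, $L=2n+1$ and $H=2LT$. An episode has $T$ rounds, each consisting of two votes of $L$ steps. At each step the sign of the noisy control $u$ is cast as a ballot, and each vote is decided by majority. An assignment $y \in \{\pm 1\}^n$ is maintained, starting from all ones. In each round, the four possible results of the two votes are mapped onto the variables of the first clause violated by $y$, and the selected variable is flipped. If $y$ satisfies the formula after $j$ rounds, the game is \emph{solved}. The number $j$ is then recorded, and from then on only the clock advances.

A \emph{position} $\sigma$ consists of the time and all of this information, including the running tally. Its successors under the two ballots are $\sigma^+$ and $\sigma^-$. A state is a pair $x=(\sigma,\tau)$, where $\tau \in \{0,s\}+\{-b,0,b\}$ is a penalty, initially $0$. We set $R=\alpha$, $r=0$, $q(x)=\tau$ and:
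\begin{equation}\label{plain}
f(x,u) = \left( \sigma^{\mathrm{sign}(u)}, \thickspace s\thinspace\mathbf{1}[\thinspace|u| \leq 1] \right)
\end{equation}
with $\mathrm{sign}(0)=+$. At time $H$, a game that was solved after $j$ rounds has the additional cost $-bG(j)$, where:
\begin{equation}
G(j) \equiv \max(1-j/T,\thinspace 0)^k
\end{equation}
The Bellman equation gives $v(x) = \tau+(H-t)W_0+V(\sigma)$. Here $V$ equals the additional cost at time $H$, and at earlier times:
\begin{equation}\label{rec}
\begin{aligned}
V(\sigma) & = \min_\eta \left[ W(\eta)-W_0+\Phi(\eta)V(\sigma^+)+\Phi(-\eta)V(\sigma^-) \right] \\
& = \min\left(V(\sigma^+),V(\sigma^-)\right) + M\left(|V(\sigma^+)-V(\sigma^-)|\right)
\end{aligned}
\end{equation}
The first line shows that this recursion is monotone and non-expansive in the maximum norm. The second line shows that $-b \leq V \leq 0$.

\medskip
\noindent \emph{Step 3: Votes are reliable.} Consider a vote whose two results have values $0$ and $z \geq 0$. Let $\psi_{i,l}(z)$ be the value given by (\ref{rec}) when $i$ ballots remain and the better result leads by $l$. Monotonicity of the recursion makes $\psi_{i,l}$ non-increasing in $l$. Therefore:
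\begin{equation}\label{psi}
\psi_{0,l}(z) = z\thinspace\mathbf{1}[l<0], \qquad \psi_{i,l} = \psi_{i-1,l+1} + M\left(\psi_{i-1,l-1}-\psi_{i-1,l+1}\right)
\end{equation}
Since $M(z) \leq \beta z$, we can compare with independent ballots that are wrong with probability $\beta$. Hoeffding's inequality gives $0 \leq \psi_{L,0}(z) \leq z\exp(-2(\frac{1}{2}-\beta)^2L)$.

We now define an idealized value $U(\sigma)$. For solved positions let $U=-bG(j)$, which equals $V$. For an unsolved position at the end of $j$ rounds let $U=-bG(j+D)$, where $D \equiv (n-y^Tc)/2$ is the Hamming distance from $y$ to $c$. This also equals $V$ when $j=T$. If $j<T$, the next flip changes $D$ by $-1$ or $+1$. So at the end of the next round $U$ equals $U_0$ or $U_0+z$ respectively, where:
\begin{equation}
U_0(D) \equiv -bG(j+D), \qquad z(D) \equiv b\left(G(j+D)-G(j+D+2)\right) \in [0,b]
\end{equation}
At the start of a second vote, let $U$ be the smaller of its values at the two results. The same relation holds at the start of a first vote, because the violated clause contains a variable on which $y$ and $c$ differ. At all remaining positions define $U$ by the recursion (\ref{rec}).

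Thus $U$ obeys (\ref{rec}) except at the $2T$ times when a vote starts, and there the discrepancy is $0$ or $\psi_{L,0}(z)$. Non-expansiveness yields:
\begin{equation}\label{UV}
|U-V| \leq 2T\exp\left(-2(\tfrac{1}{2}-\beta)^2L\right)
\end{equation}
Moreover, at every unsolved position before time $H$ with $j$ completed rounds:
\begin{equation}\label{form}
U(\sigma) = U_0(D)+\psi(z(D))
\end{equation}
where $\psi$ is zero, the identity, or one of the $\psi_{i,l}$. Which one it is depends only on $\sigma$ and on the at most three entries of $c$ that belong to the current clause.

\medskip
\noindent \emph{Step 4: Features.} Let $z_1 \equiv \min(z_0/4,\thinspace 1/(16C),\thinspace 1/2)$. We claim that each $\psi_{i,l}$ with $i \leq L$ extends analytically to the disk $|z| \leq z_1/L$, where it satisfies $|\psi_{i,l}| \leq (1+i/L)|z|$. This is clear for $i=0$. If it holds for $i-1$, then the argument of $M$ in (\ref{psi}) has modulus at most $4|z| \leq z_0$. By (\ref{Mtaylor}), $\psi_{i,l}$ differs from $(1-\beta)\psi_{i-1,l+1}+\beta\psi_{i-1,l-1}$ by at most $16C|z|^2 \leq |z|/L$. This proves the claim.

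So every $\psi$ in (\ref{form}) is bounded by $1$ on this disk. Let $\bar{\psi}$ be its Taylor polynomial of degree $k$ at $0$. Cauchy's estimates give:
\begin{equation}\label{cauchy}
|\psi(z)-\bar{\psi}(z)| \leq 2\left(L|z|/z_1\right)^{k+1} \quad \textrm{for} \thickspace |z| \leq z_1/(2L)
\end{equation}
Suppose first that $j \leq T-n-2$. Then for $0 \leq D \leq n$ the maximum in $G$ is inactive, so $U_0(D)$ and $z(D)$ are polynomials of degree at most $k$. For complex $|D| \leq T$, the polynomial $z(D)$ has modulus at most $k2^k/T$, which is below $z_1/(2L)$ for large $n$. Replacing $\psi$ with $\bar{\psi}$ in (\ref{form}) therefore changes it by $O((n/T)^{k+1})$. Also, the polynomial $\bar{\psi}(z(D))$ is bounded by $2$ on $|D| \leq T$. By Cauchy's estimates again, dropping its terms of degree above $k$ changes it by at most $4(n/T)^{k+1}$ for $0 \leq D \leq n$. If instead $j>T-n-2$, then $|U| \leq ((n+2)/T)^k$ and we approximate $U$ by $0$.

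In both cases (\ref{form}) is within $O((n/T)^k)$ of a polynomial of degree at most $k$ in $D$, and $D$ is affine in $c$. Multiply this polynomial by the indicator of the corresponding pattern of entries of $c$ in the current clause, and sum over the patterns that satisfy the clause. For solved or final positions use the known constant $U$ instead. Then add $(H-t)W_0$. The result is a multilinear polynomial $P_\sigma$ in $c$, of degree at most $k+3$.

The coefficients of $P_\sigma$ do not depend on $c$. They can be computed to exponential accuracy in polynomial time, by running (\ref{psi}) on power series truncated at degree $k$. The only real constants needed are $W_0$ and the first $k$ Taylor coefficients of $M$, which are explicit functions of the simple root $\bar{\eta}$. From now on $P_\sigma$ denotes the polynomial with the computed rational coefficients. These are exact at time $H$. Together with (\ref{UV}) we have:
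\begin{equation}\label{approx}
\bar{v}(x) \equiv \tau+P_\sigma(c), \qquad |\bar{v}-v| \leq \zeta_0 = O\left(n^{k-k^2}\right)
\end{equation}
Let $\phi(x)$ be the coefficient vector of $\tau+P_\sigma$ divided by $2H$. Let $w$ be the vector of multilinear monomials in $c$ of degree at most $k+3$, multiplied by $2H$. Then $\bar{v}=\phi^Tw$. The polynomial $\tau+P_\sigma$ is bounded by $H+O(1)$ on all of $\{\pm 1\}^n$, so $|\phi| \leq 1$ by Parseval's identity. Thus (\ref{bounds}) holds with $B=\lceil 2H\sqrt{d} \thinspace\rceil$, and $d,H,B \leq n^{3k}$ for large $n$.

\medskip
\noindent \emph{Step 5: Making the features exact.} Draw $\theta$ uniformly from $[0,1)$. For $\omega \in [0,1]$, let $E_\omega$ be the set of $u$ for which the fractional part of $u-\theta$ is less than $\omega$. The periodized density $\sum_{i \in \mathbb{Z}}\gamma(u+i)$ is within $\gamma(0)<1/2$ of $1$, because $\gamma$ is unimodal. So for every $\eta$:
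\begin{equation}\label{rare}
\omega/2 \leq \Pr(\eta+\xi \in E_\omega) \leq 2\omega
\end{equation}
Modify (\ref{plain}) at position $\sigma$ by adding $\pm b$ to the next penalty whenever $u \in E_\omega$. The sign and the length $\omega$ may depend on $\sigma$, $c$ and $\theta$. Consider the quantity:
\begin{equation}
\min_\eta \left[ \alpha\eta^2 + \E_\xi \left[ \bar{v}(f(x,\eta+\xi)) \right] \right]
\end{equation}
By (\ref{approx}) it is within $2\zeta_0$ of $P_\sigma(c)$ when $\omega=0$. It is continuous in $\omega$, and by (\ref{rare}) it moves by at least $b\omega/2$ in the direction of the chosen sign. Hence some sign and some $\omega \leq \omega_0 \equiv 4\zeta_0/b$ make it equal to $P_\sigma(c)$.

Make this choice at every position before time $H$. Then $\bar{v}$ satisfies the Bellman equation of the modified MDP exactly, and so it is the optimal value function of that MDP. Among the successors of a state, the penalty varies by at most $s+b$ and $P_{\sigma^\pm}(c)$ varies by at most $b+2\zeta_0$. Thus $\Delta \leq s+2b+2\zeta_0 \leq 1$. For every $\theta$, the modified MDP belongs to $\mathcal{M}(\alpha)$.

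\medskip
\noindent \emph{Step 6: Finding the assignment.} In the modified MDP, the control cost of a step plus the expected next penalty is at least $W_0-2b\omega_0$. We also have $H\omega_0=o(1)$ and $G(n)=1-o(1)$. Therefore:
\begin{equation}
J \geq HW_0-b\Pr(\textrm{solved})-o(1), \qquad \bar{v}(x_0) \leq HW_0-b+o(1)
\end{equation}
The guarantee $J \leq \bar{v}(x_0)+b/4$ now implies that the controller solves the game with probability at least $3/4-o(1)$.

Our algorithm runs the controller on the \emph{unmodified} MDP with the features $\phi$, and stops it after $n^{9ak}$ operations. This takes polynomial time and does not require $c$. To simulate the noise it is enough to sample which of four intervals contains $\eta+\xi$, and the requested digits of $\xi$; this can be done with exponentially small error in distribution.

Couple this run with a run on the modified MDP, using the same random bits and noise. The two agree unless $f$ is evaluated at some $u \in E_{\omega_0}$. The unmodified run is independent of $\theta$, so this happens with probability at most $(n^{9ak}+H)\thinspace\omega_0 = O(n^{-k})$. Hence the algorithm reaches a solved position, and reads $c$ from it, with probability at least $3/4-o(1)$. $\square$

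\begin{corollary}
Assume $\mathrm{NP} \neq \mathrm{RP}$ and let $\alpha>0$. Near-optimal control on $\mathcal{M}(\alpha)$ is possible in time polynomial in $d,H,n_u,B,1/\epsilon$ if and only if $\alpha \geq 1/\sqrt{2\pi e}$.
\end{corollary}

\noindent The hardness does not come from ignorance of the model. The unmodified MDP is described by a short program which the controller may be given, and its feature error (\ref{approx}) can be made smaller than any fixed inverse polynomial in $d,H,B$. At or above the threshold, Corollary \ref{easy} handles errors of that size.

\section{Discussion}

We have identified the exact worst-case condition under which the proposal of \cite{todorov2025}, with a linear approximator, leads to efficient global optimization. The condition is the same in the stochastic and deterministic formulations. The comparison between $R$ and $\Sigma^{-1}$ entered that paper as a requirement for equivalence under state-dependent noise. Here it determines computational complexity.

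Under linearity of the optimal state value function alone, TensorPlan \cite{weisz2021b} uses polynomially many simulator calls when the number of actions is fixed. With polynomially many actions, exponentially many calls can be necessary \cite{weisz2022}. Even with a fixed number of actions the computation is hard \cite{kane2022,liu2023}. Known efficient methods add other assumptions: deterministic transitions and costs \cite{wen2013}, a gap between the best and second-best action \cite{du2020,li2021}, a gap together with a coverage condition \cite{mhammedi2024}, or linearity of the values of all policies \cite{yin2022}. We make none of these assumptions, and a gap is impossible when $Q$ is continuous and non-constant in the control. We are not aware of an earlier polynomial-time guarantee for nonlinear stochastic control from linearity of $v$ of the kind given here, or of a sharp threshold for this problem.

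Several ingredients come from earlier work. Growing lists of states, restarts, and the comparison with an ideal run are taken from Yin et al.\ \cite{yin2022}. That greedy policies can incur second-order losses is familiar from the connection between policy iteration and Newton's method \cite{puterman1979}. The closest use of this effect is by Foster, Mhammedi and Rohatgi \cite{foster2025}, who control error propagation through KL regularization in a setting with linear state-action values. Gaussian smoothing is a classical way to remove local optima; a recent analysis for policy gradients on a two-peak objective is \cite{zhang2026}. The clause-flipping game and its polynomial payoff are due to Kane et al.\ \cite{kane2022}. What Section 4 adds is the realization of that game by an arbitrarily weak non-convexity in one noisy control, with exactly linear values at all intermediate states.

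The results have limitations. The polynomial in Theorem \ref{upper} has high degree, the feature error must be small, and the simulator must be restartable from previously seen states. The hard MDPs have discontinuous dynamics, and Section 3.4 shows that smoothness can restore tractability when (\ref{threshold}) fails. Finally, Theorem \ref{lower} concerns running time. How many simulator calls are needed just below the threshold, when computation is unlimited, remains open.

\end{document}
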